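# On the convergence of Yuan's trust region algorithm: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short direct proof of the main global convergence theorem for Yuan's trust region algorithm based on the $L_\infty$ exact penalty function. The theorem concerns infinite runs with continuously differentiable problem functions, bounded iterates and bounded model Hessians. It asserts that some accumulation point is a Kuhn–Tucker point if the penalty parameter is eventually constant. We prove this as stated when the penalty test is made at every iteration, as the original proof assumes. When only accepted steps are tested, as in the printed algorithm, we prove it with one exception, which an example shows to be necessary: all late steps may be rejected at an infeasible point. The proof needs no Cauchy decrease estimate, criticality measure, summability lemma or nonsmooth calculus.

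*Mathematics Subject Classification (2020):* 65K05, 90C30

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (1\le i\le m_e),\qquad c_i(x)\ge 0\ \ (m_e<i\le m). \tag{1.1}$$

Fletcher [4] proposed a trust region method for composite nonsmooth functions, which include exact penalty functions for (1.1) with a fixed parameter. His proof (see also [5]) selects a subsequence on which either the radii tend to zero and the model predicts poorly, or the radii stay away from zero and the model predicts well. A separate argument in each case shows that the limit is stationary for the penalty function. Such a limit need not be feasible.

Most later analyses go through a lower bound on the predicted reduction in terms of a criticality measure, in the manner of Powell [6, 7]. Examples are Yuan [9] and Burke and Engle [3] for composite functions, and Burke [1] for constrained problems. Rieussec and Bastin [8] give a recent unified account of this approach for smooth unconstrained problems.

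Yuan [10] introduced a penalty update that requires no auxiliary subproblem. His main global result [10, Theorem 4.5] assumes $C^1$ functions, bounded iterates and bounded model Hessians. It says that an eventually constant penalty parameter yields a Kuhn–Tucker accumulation point. The proof is by contradiction. It derives a model decrease at each feasible accumulation point, makes this decrease uniform by compactness, and treats the iterates near and far from those points separately. It then uses a bound on the radii and Powell's summability argument [6].

The proof given here has two steps.

1. Along a subsequence there is a length $t\to0$, no larger than the radius, such that the predicted reduction is $o(t)$.
2. The penalty test forces the constraint violation to be $o(t)$ too. On steps $td$, with $d$ a linearized feasible direction, the model is then linear up to $o(t)$. Dividing by $t$ gives the Kuhn–Tucker condition.

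The selection in the first step is adapted from Fletcher, whose argument is the closest to ours. What we have not seen elsewhere is the use of one vanishing length to merge his two cases, prove feasibility, and remove the penalty term from the limit. As a result, stationarity of the penalty function never has to be discussed, and the convexity of the penalty is not used in the main proof.

The statement in [10] needs one qualification. Its proof assumes that the penalty test is passed at every late iteration [10, (4.8)], but the printed algorithm skips the test after a rejected step. We treat both versions. For the first, the theorem holds as stated. For the second, it fails precisely when all late steps are rejected at an infeasible point. This can happen, but not with positive semidefinite model Hessians.

Section 2 recalls the algorithm and Sect. 3 the notions of stationarity. Section 4 contains the main proof (Theorem 4.4), together with short proofs of the other global results of [10] for exactly solved subproblems. Section 5 deduces a bound on the multipliers. No result from the literature is used in the proofs, apart from elementary calculus and convexity.

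## 2. The algorithm

Throughout, $\|\cdot\|$ is the infinity norm. For $y\in\mathbb R^m$ put $y_i^-=y_i$ if $i\le m_e$, and $y_i^-=\min\{y_i,0\}$ otherwise. The function $y\mapsto\|y^-\|$ is convex and Lipschitz with constant 1. Let $g=\nabla f$, let $A$ be the matrix with columns $\nabla c_i$, and let $v(x)=\|c(x)^-\|$. We write $g_k,c_k,A_k,v_k$ for the values at $x_k$, and define

$$P_k(x)=f(x)+\sigma_kv(x),\qquad \ell_k(d)=\|(c_k+A_k^Td)^-\|,$$

$$\phi_k(d)=g_k^Td+\tfrac12d^TB_kd+\sigma_k\ell_k(d).$$

**Algorithm 2.1** (Yuan [10]). Choose $x_1$, a symmetric matrix $B_1$, and $\Delta_1,\sigma_1,\delta_1>0$. Iteration $k$ is as follows.

*Step 1.* Let $s_k$ minimize $\phi_k(d)$ over $\|d\|\le\Delta_k$. Stop if $s_k=0$. Otherwise put

$$p_k=\phi_k(0)-\phi_k(s_k),\qquad r_k=\frac{P_k(x_k)-P_k(x_k+s_k)}{p_k}.$$

*Step 2.* If $r_k\le0$, *reject* the step: set $\Delta_{k+1}=\|s_k\|/4$, keep $x_k,B_k,\sigma_k,\delta_k$, and begin the next iteration.

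*Step 3.* Otherwise *accept* it: set $x_{k+1}=x_k+s_k$, choose a symmetric $B_{k+1}$, and set

$$\Delta_{k+1}=\begin{cases}\max\{2\Delta_k,4\|s_k\|\},&r_k>0.9,\\ \Delta_k,&0.1\le r_k\le0.9,\\ \min\{\Delta_k/4,\|s_k\|/2\},&r_k<0.1.\end{cases}$$

*Step 4.* Keep $\sigma_k$ and $\delta_k$ if

$$p_k\ge\delta_k\sigma_k\min\{\Delta_k,v_k\}. \tag{2.1}$$

Otherwise set $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$.

By **Algorithm 2.1′** we mean the version that also executes Step 4 after a rejected step. Our results cover both versions unless they distinguish between them. As in the theorem of [10], we consider infinite runs. In particular every $r_k$ is defined, so $p_k>0$.

Call iteration $k$ *good* if $r_k\ge0.1$ and *bad* otherwise. Good steps are accepted, and the rules above give

$$\Delta_k\le\Delta_{k+1}\le4\Delta_k\quad(k\text{ good}),\qquad \|s_k\|/4\le\Delta_{k+1}\le\Delta_k/4\quad(k\text{ bad}). \tag{2.2}$$

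We say that a run *stalls at* $\bar x$ if, for all large $k$, the step is rejected and $x_k=\bar x$.

## 3. Stationary points

The following definitions are those of [10, Sect. 3].

**Definition 3.1.** A point $x^*$ is a *Kuhn–Tucker (K–T) point* if $v(x^*)=0$ and $g(x^*)^Td\ge0$ whenever

$$\nabla c_i(x^*)^Td=0\quad(i\le m_e),\qquad \nabla c_i(x^*)^Td\ge0\quad(i\in I^*), \tag{3.1}$$

where $I^*=\{i>m_e:c_i(x^*)=0\}$.

**Definition 3.2.** A point $x^*$ is an *infeasible stationary point* if $v(x^*)>0$ and $d=0$ minimizes $\|(c(x^*)+A(x^*)^Td)^-\|$ over $\mathbb R^n$.

**Definition 3.3.** A point $x^*$ is a *singular stationary point* if $v(x^*)=0$ and there are points $y_k\to x^*$ with $v(y_k)>0$ and

$$\min_{\|d\|\le v(y_k)}\frac{\|(c(y_k)+A(y_k)^Td)^-\|}{v(y_k)}\to1 .$$

## 4. Global convergence

Our standing hypotheses are those of [10].

**Assumption 4.1.** *The functions $f$ and $c_i$ are continuously differentiable, and the sequences $\{x_k\}$ and $\{B_k\}$ are bounded.*

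Either $\sigma_k\to\infty$ or $\sigma_k$ is eventually constant. The next two lemmas settle the first case and recover [10, Lemmas 4.2–4.4]. They are not needed for the main theorem. Both use known devices: a shifted penalty function (see, for example, [2]) and the shortening of a step by convexity [1, 9].

**Lemma 4.2.** *If $\sigma_k\to\infty$, then $v_k$ converges.*

*Proof.* Let $\underline f=\inf_kf(x_k)$ and $w_k=(f(x_k)-\underline f)/\sigma_k+v_k\ge0$. Since $P_k(x_{k+1})\le P_k(x_k)$ and $\sigma_{k+1}\ge\sigma_k$, we have $w_{k+1}\le w_k$. So $w_k$ converges, and $w_k-v_k\to0$. □

**Lemma 4.3.** *If $\sigma_k\to\infty$, then $\{x_k\}$ has an accumulation point that is singular stationary if $\lim v_k=0$, and infeasible stationary if $\lim v_k>0$.*

*Proof.* Take a subsequence of the iterations that double $\sigma_k$, along which $x_k\to x^*$. On it (2.1) fails, so $\tau_k=\min\{\Delta_k,v_k\}>0$. If $\|d\|\le v_k$, the step $\tau_kd/v_k$ lies in the trust region. The convexity of $\ell_k$ and the boundedness of $g_k$, $B_k$ and $v_k$ give a constant $C$ such that

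$$\delta_k\sigma_k\tau_k>p_k\ge\phi_k(0)-\phi_k(\tau_kd/v_k)\ge\sigma_k\tau_k\bigl(1-\ell_k(d)/v_k\bigr)-C\tau_k .$$

Since $\delta_k\to0$, it follows that

$$1\ge\min_{\|d\|\le v_k}\ell_k(d)/v_k\ge1-\delta_k-C/\sigma_k\to1 .$$

If $v(x^*)=0$, this is Definition 3.3. Otherwise it gives $\|(c(x^*)+A(x^*)^Td)^-\|\ge v(x^*)$ for $\|d\|<v(x^*)$, and hence for all $d$ by convexity. □

We now come to the main result.

**Theorem 4.4.** *Let Assumption 4.1 hold, and let $\sigma_k=\sigma$ for all large $k$.*

1. *For Algorithm 2.1′, some accumulation point of $\{x_k\}$ is a K–T point.*
2. *For Algorithm 2.1, the same is true unless the run stalls at an infeasible point.*

*Proof.* Choose $k_0$ such that $\sigma_k=\sigma$, $\delta_k=\delta$ and $P_k=P$ for $k\ge k_0$. Let $T$ be the set of $k\ge k_0$ satisfying (2.1). It contains every accepted iteration $k\ge k_0$. It contains every large $k$ in Algorithm 2.1′, and also if the run stalls at a feasible point, where $v_k=0$. Hence $T$ is infinite.

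Along any subsequence with $s_k\to0$ we have

$$(1-r_k)\,p_k=P(x_k+s_k)-f(x_k)-\phi_k(s_k)=o(\|s_k\|), \tag{4.1}$$

because the gradients are uniformly continuous on bounded sets, $y\mapsto\|y^-\|$ is Lipschitz, and $B_k$ is bounded.

*First step. There is a sequence of pairs $(k,t)$, with $k\in T$ and $k\to\infty$, such that*

$$0<t\le\Delta_k,\qquad t\to0,\qquad p_k=o(t). \tag{4.2}$$

Suppose that $\Delta=\inf_{k\in T}\Delta_k>0$. By (2.2) there are infinitely many good iterations. Along them $p_k\le10\,[P(x_k)-P(x_{k+1})]\to0$, since $P(x_k)$ is bounded and eventually nonincreasing. Take these $k$, with $t=\min\{\Delta,\sqrt{p_k}\}$.

Suppose that the infimum is zero. Let $j>\min T$ run through the elements of $T$ whose radius is smaller than that of every earlier element of $T$. Then $t=\Delta_j\to0$. Iteration $j-1$ is bad, since a good one would lie in $T$ and have $\Delta_{j-1}\le\Delta_j$. So $\|s_{j-1}\|\le4t$ by (2.2), and $p_{j-1}=o(t)$ by (4.1). If $j-1\in T$, take $k=j-1$. Otherwise step $j-1$ was rejected, so iteration $j$ minimizes the same model over a smaller region. Then $p_j\le p_{j-1}$, and we take $k=j$. In both cases (4.2) holds.

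*Second step.* Pass to a subsequence of these pairs with $x_k\to x^*$. By (2.1) and (4.2), $\delta\sigma\min\{t,v_k\}\le p_k=o(t)$. Therefore

$$v_k=o(t), \tag{4.3}$$

and $x^*$ is feasible.

Let $d$ satisfy (3.1), with $\|d\|\le1$. By (4.3), the number $c_i(x_k)+t\nabla c_i(x_k)^Td$ is $o(t)$ for $i\le m_e$, and is at least $-o(t)$ for $i\in I^*$. For every other $i$ it tends to $c_i(x^*)>0$. Thus $\ell_k(td)=o(t)$. As $td$ lies in the trust region,

$$o(t)=p_k\ge\phi_k(0)-\phi_k(td)=-t\,g(x^*)^Td+o(t). \tag{4.4}$$

Dividing by $t$ gives $g(x^*)^Td\ge0$. So $x^*$ is a K–T point. □

A run that stalls at an infeasible point has no K–T accumulation point, so part 2 covers every run for which the conclusion is true. The exception does occur.

**Example 4.5.** Minimize $x^2-x$ subject to $1+x=0$, starting Algorithm 2.1 with $x_1=0$, $\sigma_1=\Delta_1=1$ and $B_1=-1$. For $|d|\le1$ we have $P_1(d)=1+d^2$ and $\phi_1(d)=1-d^2/2$. Hence $s_k=\pm\Delta_k$ and $r_k=-2$ at every iteration, and Step 4 is never reached. Assumption 4.1 holds and $\sigma_k\equiv1$, but every iterate is the infeasible point $0$.

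**Remark 4.6.** If the matrices $B_k$ are positive semidefinite, as in the experiments of [10], Algorithm 2.1 cannot stall. Suppose that it stalls from iteration $N$ on. Then $\Delta_k\to0$ and $r_k\le0$, so $p_k=o(\Delta_k)$ by (4.1). But for $k\ge N$ the model $\phi_k=\phi_N$ is convex, and the trial point $(\Delta_k/\Delta_N)s_N$ gives $p_k\ge(\Delta_k/\Delta_N)p_N$. This is a contradiction.

Yuan also discusses linearly growing matrices, with $1/k$ added to the minimum in the penalty test [10, (4.16)–(4.23)]. The proof above adapts to this case. The counting argument that it needs goes back to Powell [7].

**Theorem 4.7.** *Replace the boundedness of $\{B_k\}$ by $\|B_k\|\le\alpha k$ for a constant $\alpha$, and replace (2.1) by $p_k\ge\delta_k\sigma_k\min\{\Delta_k,1/k,v_k\}$. Then Lemmas 4.2 and 4.3 and Theorem 4.4 remain true.*

*Proof.* The proof of Lemma 4.2 is unchanged. In Lemma 4.3 take $\tau_k=\min\{\Delta_k,1/k,v_k\}$, so that $\tau_k\|B_k\|\le\alpha$.

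For Theorem 4.4, define $T$ by the new test. Estimate (4.1) now holds when $k\|s_k\|\to0$. It suffices to obtain (4.2) together with $kt\to0$. Then eventually $t\le1/k$, and $t^2\|B_k\|=o(t)$, so the second step goes through.

If $\inf_Tk\Delta_k=0$, select $j$ by successive minima of $j\Delta_j$ in place of $\Delta_j$. Again $j-1$ is bad, and now $j\|s_{j-1}\|\le4j\Delta_j\to0$. The same choices of $k$ and $t$ work.

Otherwise $k\Delta_k\ge\beta>0$ on $T$. If at most $j/3$ of the iterations before $j$ are good, then (2.2) gives $\Delta_j\le4^{1-j/3}\Delta_1$, which is impossible for large $j\in T$. For such $j$, therefore, at least $j/6$ good indices lie in $(j/6,j)$, and their reciprocals sum to at least $1/6$. Hence $\sum_{k\text{ good}}1/k=\infty$. On the other hand, $\sum_{k\text{ good}}p_k<\infty$ because $P(x_k)$ is bounded and eventually nonincreasing. So $kp_k\to0$ along a subsequence of good iterations.

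On this subsequence put $t=\sqrt{p_k/k}$. Then $kt=p_k/t=\sqrt{kp_k}\to0$, and eventually $t\le\beta/k\le\Delta_k$. □

## 5. A bound on the multipliers

The same limit gives the bound of [10, Lemma 5.2], without the assumption that $\{x_k\}$ converges.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.4, and apart from the exception in its part 2, the K–T point $x^*$ constructed there has a Lagrange multiplier $\lambda$ with $\|\lambda\|_1\le\sigma$.*

*Proof.* Let $h(d)$ be the largest of the numbers $0$, $|\nabla c_i(x^*)^Td|$ for $i\le m_e$, and $-\nabla c_i(x^*)^Td$ for $i\in I^*$. For any $d$ with $\|d\|\le1$, (4.3) gives $\ell_k(td)\le t\,h(d)+o(t)$. Arguing as in (4.4), we obtain $g(x^*)^Td+\sigma h(d)\ge0$. By homogeneity this holds for all $d$.

The left side is the support function of the compact convex set

$$\bigl\{\,g(x^*)-A(x^*)\lambda\ :\ \|\lambda\|_1\le\sigma,\ \ \lambda_i\ge0\text{ and }\lambda_ic_i(x^*)=0\text{ for }i>m_e\,\bigr\}.$$

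By the separation theorem, this set contains $0$. □
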